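\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\usepackage[sc,center,compact,medium]{titlesec}
\newtheorem{theorem}{\normalfont\scshape Theorem}[section]
\newtheorem{corollary}{\normalfont\scshape Corollary}[section]
\newtheorem{lemma}{\normalfont\scshape Lemma}[section]
\newtheorem{condition}{\normalfont\scshape Assumption}
\newtheorem{remark}{\normalfont\scshape Remark}[section]
\numberwithin{equation}{section}
\DeclareMathOperator{\ave}{ave}
\DeclareMathOperator{\diam}{diam}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}

\begin{document}

\title{\textsc{Inference in the Presence of Bias of Unknown Order:\\ Adaptation at Almost All Sample Sizes}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Low (1997) showed that an honest confidence interval cannot adapt to the unknown order of a smoothing bias. We show that, for each data generating process, this obstruction is confined to a small set of sample sizes, and we measure that set. In regression with known bounds on the noise, the design density and the regression function, we construct intervals of expected length $O(n^{-a(s)})$, $a(s)=s/(2s+1)$, over the H\"older balls of a given radius and of every order $s\leq\bar s$. For each H\"older function, coverage is at least $1-\alpha$ outside a set of sample sizes on which $1/(n\log n)$ is summable. This set has logarithmic density zero, and no self-similarity is assumed. In Gaussian regression, the optimal worst-case coverage shortfall over the ball of order $r$, summed over large $n$ with these weights, is exactly $(1-\alpha)\log\{a(\bar s)/a(r)\}$. We also show that prepivoting across sample sizes gives p-values that are uniform on logarithmic average, although the bias need not converge. The coverage result extends to uniform bands and to ridge estimators.
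\end{abstract}

\noindent\textsc{Keywords}: Adaptive inference, asymptotic bias, logarithmic density, nonparametric regression, prepivoting, regression discontinuity.

\section{Introduction}

\textsc{Consider} estimators $\hat\theta_{n,j}$ of a parameter $\theta$, indexed by a smoothing level $j$, such that
\begin{equation}
\hat\theta_{n,j}-\theta=B_j+O_p\big((e^j/n)^{1/2}\big),\qquad |B_j|\leq Me^{-sj}.\label{eq:intro}
\end{equation}
The leading case is local regression with bandwidth $e^{-j}$ for a function of smoothness $s$. Balancing the two terms gives the rate $n^{-a(s)}$, where
\[
a(s):=s/(2s+1).
\]
At the balancing level the bias can be as large as the standard error. Cavaliere, Gon\c{c}alves, Nielsen, and Zanelli (2024) showed that such a bias need not be estimated consistently. If the bootstrap reproduces it up to a centered error, the prepivoting of Beran (1987) yields an asymptotically uniform p-value. In their nonparametric example this is arranged by assuming three derivatives and choosing the bandwidth for two.

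We ask what remains possible when $s$ is unknown and $e^{sj}B_j$ has no limit. The accepted answer is negative. By Low (1997), an interval that covers uniformly over functions of smoothness $r$ has length of order at least $n^{-a(r)}$ even at much smoother functions; see also Cai and Low (2004) and Armstrong and Koles\'ar (2018). Giving up uniformity does not help: we show that every interval that adapts to a continuum of orders fails infinitely often at some fixed function.

Low's argument chooses the function after the sample size. We reverse the order and ask at how many sample sizes a single function can defeat an adaptive interval. Fix a maximal order $\bar s$, put $\bar a:=a(\bar s)$, and suppose that a bound on the stochastic term in (\ref{eq:intro}) is known. Theorem~\ref{thm:main} gives intervals whose expected length is $O(n^{-a(s)})$ for a given $M$ and every $s\leq\bar s$, with no logarithmic factor. For each process of order $r$, coverage is at least nominal at all large $n$ outside a set $\cE$ with
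\begin{equation}
\sum_{n\in\cE}\frac1{n\log n}\leq(1+3\epsilon)\log\frac{\bar a}{a(r)}.\label{eq:budget}
\end{equation}
Here $\epsilon>0$ is chosen by the user, and $r$ need not be known. The set $\cE$ has logarithmic density zero, which is the meaning of ``almost all'' in this paper.

The logarithm in (\ref{eq:budget}) is the limiting weight of a single window $[N,N^{\bar a/a(r)}]$. For Lipschitz versus twice differentiable functions, this window is $[N,N^{6/5}]$. One hidden bump in the regression function already spoils such a window. Thus all the failures that a function can cause, over all sample sizes, weigh essentially no more than those caused by one bump. Theorem~\ref{thm:lower} shows that in Gaussian regression both the weights and the constant are optimal. Adapting to $M$ as well requires the sum in (\ref{eq:budget}) to diverge, but it may diverge arbitrarily slowly.

These intervals are conservative. Theorem~\ref{thm:prepivot} calibrates them by a form of prepivoting in which the statistics from smaller samples serve as the bootstrap replications and a later estimate serves as the true value. The resulting p-values are uniform on logarithmic average. The theorem applies to any estimator whose error is tight relative to an observed scale that shrinks fast enough. It needs no limit distribution and no estimator of the bias.

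Earlier work avoids Low's bound in three main ways. The first excludes functions, through self-similarity or related conditions (Picard and Tribouley, 2000; Gin\'e and Nickl, 2010; Bull, 2012). The second requires coverage only at most points of the domain (Hall and Horowitz, 2013; Cai, Low, and Ma, 2014), which says nothing about a prescribed point such as a regression discontinuity cutoff. The third changes the target (Genovese and Wasserman, 2008). Closest to our approach are Hoffmann and Nickl (2011), who exclude a set of functions that depends on $n$. We bound how often any one function has to be excluded. Robust bias correction (Calonico, Cattaneo, and Titiunik, 2014) and its prepivoted improvement (Cavaliere et al., 2025) take the order of the bias as known.

Our selection rule is in the tradition of Lepski (1991) and Goldenshluger and Lepski (2011), and our lower bounds iterate Low's perturbation argument. The calibration step borrows the quantile update of online conformal prediction (Gibbs and Cand\`es, 2021; Angelopoulos, Barber, and Bates, 2024). There the target is revealed after every round, whereas $\theta$ is never observed. Treating a large-sample estimate as the truth for smaller samples is the idea of subsampling (Politis and Romano, 1994), which assumes a limit distribution. Logarithmic averaging is familiar from the almost sure central limit theorem (Lacey and Philipp, 1990).

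Section~\ref{sec:ex} introduces three examples. Section~\ref{sec:gen} contains the general results. Section~\ref{sec:ex2} applies them and proves the lower bounds, and Section~\ref{sec:conc} concludes.

\subsection*{Notation}

We write $x_+:=\max\{x,0\}$, $\mathbb I_{\{\cdot\}}$ for the indicator, and $\Phi$ for the standard normal cdf. For a sequence $x_k$, let $\ave x_k:=\limsup_{K\to\infty}K^{-1}\sum_{k\leq K}x_k$. A set $\cE$ of integers has logarithmic density zero if $\sum_{n\in\cE,\,n\leq N}1/n=o(\log N)$. By Kronecker's lemma, this holds whenever $\sum_{n\in\cE}1/(n\log n)<\infty$. The constants $C$ and $c_0$ are positive and may change from line to line. Suppressing the dependence on $n$, we put
\[
t:=\log n,\qquad\sigma_J:=(e^J/n)^{1/2}=e^{(J-t)/2}\quad\text{for real }J.
\]

\section{Examples}\label{sec:ex}

\subsection{Nonparametric regression at a point}\label{sec:np}

\textsc{Setup}. The pairs $(x_i,y_i)$ are i.i.d.\ with $y_i=\beta(x_i)+\varepsilon_i$ and $E(\varepsilon_i|x_i)=0$. For a known $\kappa$, the regressor has a density on $[0,1]$ between $1/\kappa$ and $\kappa$, and $E(e^{|\varepsilon_i|/\kappa}|x_i)\leq2$. The target is $\theta=\beta(x_0)$ for a given $x_0\in[0,1]$. Boundary points are allowed, as is needed on each side of a regression discontinuity.

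Fix an integer $p\geq0$ and let $\bar s:=p+1$. Let $\Sigma(s,M)$ consist of the functions with $|\beta|\leq1$ such that, for some polynomial $\pi$ of degree at most $p$,
\begin{equation}
|\beta(x)-\pi(x)|\leq M|x-x_0|^s\quad\text{for all }x\in[0,1].\label{eq:holder}
\end{equation}

\smallskip\noindent\textsc{Estimators}. Divide $[0,1]$ into $\lceil e^j\rceil$ equal cells and fit a polynomial of degree $p$ by least squares on each. Set the fit to zero if it is not unique, and truncate it at a constant $\pm L$ given in Lemma~\ref{lem:np}. Call the result $\hat\beta_{n,j}$ and let $\hat\theta_{n,j}:=\hat\beta_{n,j}(x_0)$. Under (\ref{eq:holder}) the normalized bias may oscillate, or be negligible over long ranges of $j$ and then reappear.

\subsection{Uniform confidence bands}\label{sec:band}

In the same model, let $\theta$ be the whole function $\beta$, with the supremum norm, and let $\hat\theta_{n,j}:=\hat\beta_{n,j}$. Now (\ref{eq:holder}) is required at every $x_0$, with $\pi$ depending on $x_0$.

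\subsection{Ridge regression}\label{sec:ridge}

Let $Y=X\delta+n^{-1/2}\xi$, where $X$ is a known bounded operator between Hilbert spaces and $\xi$ is Gaussian white noise. The target is $\theta=\langle g,\delta\rangle$, where $\|g\|\leq1$ and $\|\delta\|\leq1$. The ridge estimator with penalty $e^{-j}$ is
\[
\hat\theta_{n,j}:=\langle X(X'X+e^{-j}I)^{-1}g,\,Y\rangle.
\]
The order of its bias depends on how $\delta$ is aligned with the spectrum of $X'X$, which is unknown.

\section{General results}\label{sec:gen}

\subsection{Framework and choice of the smoothing level}

The parameter $\theta$ belongs to a normed space with norm $|\cdot|$. Fix $v>0$.

\begin{condition}\label{as:1}
There are nonrandom $\theta_1,\theta_2,\dots$, not depending on $n$, such that $\theta_j\to\theta$, $|\theta_j|\leq v$, and
\[
E\exp\{|\hat\theta_{n,j}-\theta_j|/(v\sigma_j)\}\leq2\quad\text{for all $n$ and all integers }1\leq j\leq t.
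\]
\end{condition}

Nothing is assumed about dependence across levels or across sample sizes. Let $d_j:=\theta_{j+1}-\theta_j$ and $\hat d_j:=\hat\theta_{n,j+1}-\hat\theta_{n,j}$. Denote by $\cP(s,A)$ the data generating processes that satisfy Assumption~\ref{as:1} and
\[
|d_j|\leq Ae^{-sj}\quad\text{for all }j\geq1.
\]
Since $|d_j|\leq2v$ and $\min\{1,y\}\leq y^{1/K}$ for $K\geq1$, we have
\begin{equation}
\cP(r,2ve^K)\subset\cP(r/K,A)\quad\text{if }A\geq2ev\text{ and }K\geq1.\label{eq:incl}
\end{equation}
For such $A$, every process whose bias decays geometrically in $j$ therefore belongs to $\cP(r,A)$ for some $r>0$.

Fix $A>0$ and $\bar s>0$. We consider only $n$ with $t\geq1/\bar a$; estimators for smaller $n$ can be defined arbitrarily. The real level $J$ balances bias and noise for the order $s=(t-J)/(2J)$, and for that order $e^{-sj}=\sigma_J^{j/J}$. The evidence against this order is measured by
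\[
S(J):=\max_{1\leq j\leq t-1}\frac{\big(|\hat d_j|-A\sigma_J^{j/J}\big)_+}{(1+|j-J|)\,\sigma_j}.
\]
Let $\hat J$ be the smallest minimizer of
\begin{equation}
J+S(J)^{1/2}\quad\text{over real }J\in[(1-2\bar a)t,\ t-1],\label{eq:rule}
\end{equation}
and define
\begin{equation}
\hat\theta_n:=\hat\theta_{n,\lceil\hat J\rceil},\qquad\hat a:=\frac{t-\hat J}{2t},\qquad\hat\sigma_n:=\frac{\sigma_{\hat J}}{\hat a}=\frac{n^{-\hat a}}{\hat a}.\label{eq:est}
\end{equation}
Unlike Lepski's rule, (\ref{eq:rule}) also examines the levels coarser than $J$. Roughness that has once become visible is therefore never forgotten.

\subsection{Validity at almost all sample sizes}

\begin{theorem}\label{thm:main}
Let $\alpha\in(0,1)$ and $\epsilon\in(0,1/2]$. There is a constant $c=c(\alpha,\epsilon,v,A,\bar s)$ such that $CI_n:=\{\vartheta:|\hat\theta_n-\vartheta|\leq c\hat\sigma_n\}$ has the following properties.

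\noindent(i) For every $s\in(0,\bar s]$, $P\in\cP(s,A)$ and $n$,
\[
E\hat\sigma_n\leq C_v\,n^{-a(s)}/a(s),
\]
where $C_v$ depends only on $v$.

\noindent(ii) For every $r\in(0,\bar s]$ and $P\in\cP(r,A)$ there is a nonrandom set $\cE$, not depending on $\alpha$, such that
\[
\sum_{n\in\cE}\frac1{n\log n}\leq(1+3\epsilon)\log\frac{\bar a}{a(r)}
\]
and $P(\theta\in CI_n)\geq1-\alpha$ for every $n\notin\cE$ with $\log n\geq4/(\epsilon a(r))$.
\end{theorem}

The proof tracks the rate exponent $a^\circ(t)$ suggested by the part of the bias that is visible at sample size $e^t$. The interval claims a precision of about $\exp\{-ta^\circ(t)\}$. A hidden bias can invalidate this claim only by lowering $a^\circ$ substantially at a later time. Since $a^\circ$ is monotone and bounded below, this cannot happen often.

\medskip\noindent\textsc{Proof.} \emph{Step 1: noise and length.} For nonrandom $J$, let
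\[
W(J):=\max_{1\leq j\leq t}\frac{|\hat\theta_{n,j}-\theta_j|}{(1+|j-J|)\sigma_j}.
\]
Assumption~\ref{as:1} and a union bound give
\begin{equation}
P(W(J)>vz)\leq\sum_j2e^{-z(1+|j-J|)}\leq7e^{-z},\qquad z\geq1.\label{eq:W}
\end{equation}
Since $1+2e^{1/2}<5$, we also have
\begin{equation}
|\hat d_j-d_j|\leq5W(J)(1+|j-J|)\sigma_j,\qquad1\leq j\leq t-1.\label{eq:dnoise}
\end{equation}
Let $a\in(0,\bar a]$, $J=(1-2a)t$ and $\Delta=(\hat J-J)_+$. Because $t-\hat J\geq1$, it holds that $a/\hat a\leq1+\Delta$, and so
\begin{equation}
\hat\sigma_n\leq a^{-1}n^{-a}(1+\Delta)e^{\Delta/2}.\label{eq:len}
\end{equation}
Take $P\in\cP(s,A)$ and $a=a(s)$. If $J\leq t-1$, then $S(J)\leq5W(J)$ by (\ref{eq:dnoise}), and (\ref{eq:rule}) gives $\Delta\leq(5W(J))^{1/2}$. Otherwise $\Delta=0$. Part~(i) follows from (\ref{eq:W}) and (\ref{eq:len}).

\smallskip\emph{Step 2: the exceptional set.} Fix $P\in\cP(r,A)$. For each $j$ with $d_j\neq0$, define
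\[
u_j:=\log(A/|d_j|)\geq rj,\qquad t_j:=j+2u_j,\qquad a_j:=u_j/t_j=a(u_j/j).
\]
Then
\begin{equation}
|d_j|=A\sigma_je^{(t-t_j)/2},\qquad j=(1-2a_j)t_j,\label{eq:tj}
\end{equation}
so $t_j$ is the log sample size at which $d_j$ emerges from the noise. For real $\tau$, put
\[
a^\circ(\tau):=\min\big(\{\bar a\}\cup\{a_j:t_j\leq\tau\}\big),\qquad R(\tau):=\tau a^\circ(\tau).
\]
The function $\Gamma(x):=\log\{\bar a/a^\circ(e^x)\}$ is nondecreasing, with values between $0$ and $\Lambda:=\log\{\bar a/a(r)\}$. Call $x$ \emph{good} if, for all $h>0$,
\begin{equation}
\Gamma(x+h)-\Gamma(x)\leq(1-\epsilon)h\qquad\text{and}\qquad\Gamma(x)-\Gamma(x-h)\leq h/\epsilon.\label{eq:good}
\end{equation}
We use the one-sided maximal inequality given by the rising sun lemma (Riesz, 1932). If a nondecreasing function has total increase at most $\Lambda$, the set of points at which some right difference quotient exceeds $\lambda$ has Lebesgue measure at most $\Lambda/\lambda$. The same holds for left quotients. Hence the points that are not good have measure at most
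\[
\Lambda/(1-\epsilon)+\epsilon\Lambda\leq(1+3\epsilon)\Lambda.
\]
Let $\cE$ be the set of $n\geq3$ for which $[\log\log(n-1),\log\log n]$ contains no good point. These intervals have disjoint interiors and lengths at least $1/(n\log n)$. This proves the stated bound on $\cE$.

For the rest of the proof let $n\notin\cE$ and $t\geq4/(\epsilon a(r))$. Abbreviate $a^\circ:=a^\circ(t)$ and $R:=R(t)$, so that $\epsilon R\geq4$. We claim that
\begin{align}
R(\tau)&\geq(R-1)(\tau/t)^\epsilon&&\text{for all }\tau\geq t,\label{eq:fwd}\\
a^\circ(t-l)&\leq a^\circ+l/(\epsilon t)&&\text{for all }l\geq1.\label{eq:bwd}
\end{align}
Choose $\tau_0\in[t-1,t]$ with $\log\tau_0$ good. The first inequality in (\ref{eq:good}) gives $R(\tau)\geq R(\tau_0)(\tau/\tau_0)^\epsilon$. As $R(\tau_0)\geq(t-1)a^\circ\geq R-1$, this proves (\ref{eq:fwd}). For $1\leq l\leq t/2$ we have $t-l\leq\tau_0\leq t$. Using both inequalities in (\ref{eq:good}) and $\bar a<1/2$,
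\[
a^\circ(t-l)-a^\circ\leq\frac12\log\frac{a^\circ(t-l)}{a^\circ}\leq\frac1{2\epsilon}\log\frac t{t-l}\leq\frac l{\epsilon t}.
\]
For $l>t/2$, (\ref{eq:bwd}) is trivial.

\smallskip\emph{Step 3: $\hat J$ is not too large.} Let
\[
J^\circ:=(1-2a^\circ)t=t-2R,\qquad W:=W(J^\circ),\qquad D:=J^\circ-\hat J.
\]
The level $J^\circ$ is admissible in (\ref{eq:rule}), and $\sigma_{J^\circ}=e^{-R}$. Define $s^\circ$ by $a(s^\circ)=a^\circ$. If $t_j\leq t$, then $a_j\geq a^\circ$ and so $|d_j|\leq Ae^{-s^\circ j}$. If $t_j>t$, then $|d_j|\leq A\sigma_j$ by (\ref{eq:tj}). Thus
\begin{equation}
|d_j|\leq A\max\{e^{-s^\circ j},\sigma_j\}\quad\text{for every }j.\label{eq:env}
\end{equation}
With (\ref{eq:dnoise}) this gives $S(J^\circ)\leq A+5W$. By the definition of $\hat J$,
\begin{equation}
0\leq S(\hat J)^{1/2}\leq D+(A+5W)^{1/2}.\label{eq:up}
\end{equation}
This step does not use $n\notin\cE$.

\smallskip\emph{Step 4: $\hat J$ is not too small.} In this step and the next, $C$ depends only on $(\epsilon,A,\bar s)$. We show that
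\begin{equation}
D\leq C\log(2+W).\label{eq:low}
\end{equation}
We may assume $D\geq4/\epsilon$. Put $l:=\epsilon D/4\geq1$. Since $\hat a=a^\circ+D/(2t)\leq\bar a$, (\ref{eq:bwd}) gives
\[
a^\circ(t-l)\leq\hat a-D/(4t)<\bar a.
\]
Hence there is a level $j$ with
\[
y:=t-t_j\geq l,\qquad a^\circ\leq a_j\leq\hat a-D/(4t).
\]
This level enters $S(\hat J)$, because $j\leq t_j\leq t-1$. By (\ref{eq:tj}), $\hat J-y\leq j\leq J^\circ$. Consequently,
\begin{equation}
\max\{1+|j-\hat J|,\ 1+|j-J^\circ|\}\leq1+D+y\leq5y/\epsilon,\label{eq:dist}
\end{equation}
and $(1-2\bar a)t\leq\hat J\leq j+y\leq2jy$.

Define $\hat s$ by $a(\hat s)=\hat a$. The inverse of $a(\cdot)$ has derivative at least one, so $\hat s-u_j/j\geq D/(4t)\geq1/t$. Therefore
\[
|d_j|-Ae^{-\hat sj}\geq|d_j|(1-e^{-j/t})\geq\frac{j|d_j|}{2t}\geq\frac{A(1-2\bar a)}{4y}\,e^{y/2}\sigma_j.
\]
Combining this with (\ref{eq:dnoise}) at $J^\circ$ and with (\ref{eq:dist}) yields
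\[
S(\hat J)\geq\frac{\epsilon A(1-2\bar a)}{20}\,\frac{e^{y/2}}{y^2}-5W.
\]
On the other hand, (\ref{eq:up}) and $D\leq4y/\epsilon$ give $S(\hat J)\leq32y^2/\epsilon^2+2A+10W$. It follows that $e^{y/2}\leq Cy^4(2+W)$. Hence $y\leq C\log(2+W)$, which proves (\ref{eq:low}).

\smallskip\emph{Step 5: the bias.} For the levels between $\hat J$ and $J^\circ$, (\ref{eq:env}) gives
\begin{equation}
\sum_{\hat J\leq j\leq J^\circ}|d_j|\leq A(1+D_+)e^{\bar sD_+}e^{-R}.\label{eq:mid}
\end{equation}
Now let $j=J^\circ+l$ with $l>0$ and $d_j\neq0$. Then $t_j>t$, since otherwise (\ref{eq:tj}) would give $j\leq J^\circ$. By (\ref{eq:fwd}),
\[
u_j=a_jt_j\geq R(t_j)\geq(R-1)(t_j/t)^\epsilon.
\]
In particular $u_j\geq R-1$, and so $t_j=j+2u_j\geq t+l-2$. Using $z^\epsilon\geq1+\epsilon\log z$, we obtain
\[
|d_j|=Ae^{-u_j}\leq Ae^{1-R}\{1+(l-2)_+/t\}^{-\epsilon(R-1)}.
\]
Bound the last factor by one for the first three such levels, and compare the remaining sum with an integral. Since $\epsilon R\geq4$,
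\begin{equation}
\sum_{j>J^\circ}|d_j|\leq Ae^{1-R}\Big\{3+\frac t{\epsilon(R-1)-1}\Big\}\leq\frac{4eA}{\epsilon a^\circ}\,e^{-R}.\label{eq:tail}
\end{equation}

The error $|\hat\theta_n-\theta|$ is at most the sum of (\ref{eq:mid}), (\ref{eq:tail}) and
\[
|\hat\theta_n-\theta_{\lceil\hat J\rceil}|\leq e^{1/2}W(2+|D|)\sigma_{\hat J}.
\]
Moreover, $e^{-R}=e^{D/2}\sigma_{\hat J}$, $\hat a/a^\circ\leq1+D_+$ and $\sigma_{\hat J}\leq\hat\sigma_n$. Bounding $D$ from below by (\ref{eq:up}) and from above by (\ref{eq:low}), we conclude that
\begin{equation}
|\hat\theta_n-\theta|\leq C(2+W)^C\hat\sigma_n.\label{eq:final}
\end{equation}
By (\ref{eq:W}), part~(ii) holds with $c:=C\{2+v\log(7/\alpha)\}^C$.\hfill$\square$

\begin{remark}\normalfont
The theorem is consistent with Low's bound because $\cE$ depends on $P$. The bound on the weight of $\cE$, however, is uniform over $\cP(r,A)$. Integrating it shows that, under any fixed prior on $\cP(r,A)$, the average coverage shortfall is summable against $1/(n\log n)$. The unfavorable prior in Low's argument therefore has to change with $n$.
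\end{remark}

\subsection{Adaptation to the radius}

By (\ref{eq:incl}), with $A\geq2ev$ the sets in Theorem~\ref{thm:main} are valid at almost all sample sizes whatever the radius of the process. The length guarantee does refer to the radius $A$. It can be extended to all radii at the cost of a larger exceptional set.

\begin{corollary}\label{cor:radius}
Let $\ell_n$ be nondecreasing positive integers with $\ell_n\to\infty$. There are confidence sets $CI_n$ such that, for every $s\in(0,\bar s]$ and every $A'>0$,
\begin{gather*}
\sup_{P\in\cP(s,A')}E\diam CI_n=O(n^{-a(s)}),\\
\sup_{P\in\cP(s,A')}\ \sum_{3\leq n\leq N}\frac{\mathbb I_{\{P(\theta\in CI_n)<1-\alpha\}}}{n\log n}=O(\ell_N).
\end{gather*}
\end{corollary}

\noindent\textsc{Proof.} Let $CI_n^{(m)}$ be the set of Theorem~\ref{thm:main} with $A=2ve^m$, $\epsilon=1/2$ and $\alpha2^{-m}$ in place of $\alpha$. Let $CI_n$ be the intersection of these sets over $1\leq m\leq\ell_n$. Choose an integer $K\geq1$ with $2ve^K\geq A'$. Once $\ell_n\geq K$ we have $CI_n\subset CI_n^{(K)}$, which gives the first claim.

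By (\ref{eq:incl}), Theorem~\ref{thm:main}(ii) applies to every $m$ with $r=s/K$. By a union bound, undercoverage at a sample size $n\leq N$ with $\log n\geq8/a(s/K)$ requires $n$ to lie in one of the first $\ell_N$ exceptional sets. Each has weight at most $(5/2)\log\{\bar a/a(s/K)\}$.\hfill$\square$

\subsection{Prepivoting across sample sizes}

We now replace the conservative constant $c$ by estimated critical values. In this subsection $\theta$ is real, and $\hat\theta_n$ and $\hat\sigma_n>0$ are arbitrary statistics computed from the first $n$ observations of one data sequence. Let
\[
T_n:=(\hat\theta_n-\theta)/\hat\sigma_n.
\]
Group the sample sizes into epochs $I_k:=\{n:k^2\leq\log n<(k+1)^2\}$, $k\geq1$. Give $n\in I_k$ a weight $w_n$ proportional to $1/n$, with $\sum_{n\in I_k}w_n=1$. Let $\nu_k$ be drawn from $I_k$ with these weights, independently across $k$ and of the data.

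\begin{condition}\label{as:2}
(i) $\ave P(|T_{\nu_k}|>z)\to0$ as $z\to\infty$, and (ii) $\ave P(\hat\sigma_{\nu_{k+1}}>\hat\sigma_{\nu_k}/k)=0$.
\end{condition}

For example, Assumption~\ref{as:2} holds with $\hat\sigma_n=n^{-\gamma}$ whenever $n^\gamma(\hat\theta_n-\theta)=O_p(1)$ and $\gamma>0$. The data may be dependent, and neither the bias nor the distribution of $T_n$ has to settle down.

Let $\tilde\theta_k$ be a weighted median of $\{\hat\theta_n:n\in I_{k+1}\}$. The distribution of the statistic in epoch $k$ is estimated by
\[
\hat F_k(q):=\sum_{n\in I_k}w_n\,\Phi\Big(k^{1/2}\Big\{q-\frac{\hat\theta_n-\tilde\theta_k}{\hat\sigma_n}\Big\}\Big).
\]
Let $F_k$ be the same expression with $\theta$ in place of $\tilde\theta_k$. Starting from $Q_1=Q_2=\Phi^{-1}$, define
\begin{equation}
Q_{k+2}(u):=Q_k(u)+k^{-1/2}\{u-\hat F_k(Q_k(u))\},\qquad u\in(0,1).\label{eq:Q}
\end{equation}
The function $Q_k$ is known at the start of epoch $k$. The map $q\mapsto q-k^{-1/2}\hat F_k(q)$ has derivative at least $1-(2\pi)^{-1/2}$, so each $Q_k$ is an increasing bijection from $(0,1)$ onto $\mathbb R$. The prepivoted p-value is
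\[
\tilde p_n:=Q_k^{-1}(T_n+k^{-1/2}Z_n),\qquad n\in I_k,
\]
where the standard normal $Z_n$ is independent of the data and serves to break ties. Inverting $\alpha/2<\tilde p_n\leq1-\alpha/2$ gives an interval of length $\hat\sigma_n\{Q_k(1-\alpha/2)-Q_k(\alpha/2)\}$.

\begin{theorem}\label{thm:prepivot}
Under Assumption~\ref{as:2}, the following hold for every $u\in(0,1)$.

\noindent(i) The p-values are uniform on logarithmic average:
\[
\frac1{\log N}\sum_{3\leq n\leq N}\frac{P(\tilde p_n\leq u)}n\to u.
\]

\noindent(ii) $\ave P(|Q_k(u)|>z)\to0$ as $z\to\infty$.

\noindent(iii) If $F_k(q)\to_pG(q)$ for all $q$, where $G$ is a continuous and strictly increasing cdf, then $\ave P(|Q_k(u)-G^{-1}(u)|>z)=0$ for every $z>0$.
\end{theorem}

Part~(i) alone could be achieved by a useless interval. Part~(ii) shows that the length is of order $\hat\sigma_n$ in the averaged sense. Part~(iii) shows that the correct quantiles, bias included, are recovered in the same sense when they exist.

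\medskip\noindent\textsc{Proof.} If $|\tilde\theta_k-\theta|>x$, then $|\hat\theta_n-\theta|>x$ for at least half of the weight of $I_{k+1}$. Hence, for any $z>0$,
\begin{align*}
E\sup_q|\hat F_k(q)-F_k(q)|&\leq E\min\{1,k^{1/2}|\tilde\theta_k-\theta|/\hat\sigma_{\nu_k}\}\\
&\leq zk^{-1/2}+2P(|T_{\nu_{k+1}}|>z)+2P(\hat\sigma_{\nu_{k+1}}>\hat\sigma_{\nu_k}/k).
\end{align*}
Assumption~\ref{as:2} then gives
\begin{equation}
\ave E\sup_q|\hat F_k(q)-F_k(q)|=0.\label{eq:Fhat}
\end{equation}

Write $Q_k$ for $Q_k(u)$, and fix $z\in\mathbb R$ and $\eta\in(0,1-u)$. Let $\psi(0)=0$ and $\psi'(x)=\min\{1,x_+/\eta\}$. Put
\[
V_k:=\psi(Q_k-z),\qquad e_k:=(u+\eta-\hat F_k(z))_+,\qquad\bar e:=\ave Ee_k.
\]
When $Q_k>z$ we have $u-\hat F_k(Q_k)\leq e_k-\eta$. Since $\psi'$ is Lipschitz with constant $1/\eta$, (\ref{eq:Q}) gives
\begin{equation}
k^{1/2}(V_{k+2}-V_k)\leq e_k-\eta\,\mathbb I_{\{Q_k\geq z+\eta\}}+(2\eta)^{-1}k^{-1/2}.\label{eq:lyap}
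\end{equation}
Dropping the indicator, dividing by $k^{1/2}$ and summing shows that $\limsup k^{-1/2}EV_k\leq2\bar e$. Now $(Q_k)_+\leq V_k+|z|+\eta$ and $e_k\leq1-\hat F_k(z)$. By (\ref{eq:Fhat}) and Assumption~\ref{as:2}(i), $\bar e\to0$ as $z\to\infty$. Thus $E(Q_k)_+=o(k^{1/2})$. The same argument for the lower tail yields $E|Q_k|=o(k^{1/2})$, and hence also $EV_k=o(k^{1/2})$.

For any real sequence $x_k=o(k^{1/2})$, summation by parts gives
\[
\sum_{k\leq K}k^{1/2}(x_{k+2}-x_k)=o(K).
\]
Taking $x_k=EQ_k$ and using (\ref{eq:Q}) and (\ref{eq:Fhat}), we find that $\sum_{k\leq K}\{EF_k(Q_k)-u\}=o(K)$. A second summation by parts gives
\[
\sum_{k\leq K}(2k+1)\{EF_k(Q_k)-u\}=o(K^2).
\]
Here $EF_k(Q_k)=\sum_{n\in I_k}w_nP(\tilde p_n\leq u)$ and $\sum_{n\in I_k}1/n=2k+1+o(1)$. An incomplete last epoch contributes $O(K)$, so (i) follows.

Taking $x_k=EV_k$ and using (\ref{eq:lyap}), we obtain
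\[
\eta\,\ave P(Q_k\geq z+\eta)\leq\bar e.
\]
Letting $z\to\infty$ proves the upper half of (ii). For (iii), take any $z>G^{-1}(u)$ and any $\eta<G(z)-u$, so that $\bar e=0$. The lower halves are symmetric.\hfill$\square$

\begin{corollary}\label{cor:exact}
Let $\theta$ be real and let $\hat\theta_n,\hat\sigma_n$ be given by (\ref{eq:est}). For every $r\in(0,\bar s]$ and $P\in\cP(r,A)$, Assumption~\ref{as:2} holds, and hence so do the conclusions of Theorem~\ref{thm:prepivot}.
\end{corollary}

\noindent\textsc{Proof.} Use the proof of Theorem~\ref{thm:main} with $\epsilon=1/2$. On $I_k$ we have $w_n\leq Ck/(n\log n)$, so $\sum_kP(\nu_k\in\cE)/k<\infty$. By Kronecker's lemma, $\ave P(\nu_k\in\cE)=0$. Assumption~\ref{as:2}(i) now follows from (\ref{eq:final}) and (\ref{eq:W}).

Let $k$ be large, $n\in I_k\setminus\cE$, $n'\in I_{k+1}$ and $t':=\log n'$. Apply (\ref{eq:low}) at $n$, and (\ref{eq:len}) and (\ref{eq:up}) at $n'$. This gives $\hat\sigma_{n'}/\hat\sigma_n=O_p(e^{R(t)-R(t')})$, uniformly over such pairs. Since $R(t)\geq a(r)t$ and $t'\leq2t$, (\ref{eq:fwd}) gives $R(t')-R(t)\geq c_0(t'-t)-1$. Finally, $P(\log\nu_{k+1}-\log\nu_k<k^{1/2})\to0$. Assumption~\ref{as:2}(ii) follows.\hfill$\square$

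\section{Examples continued}\label{sec:ex2}

\subsection{Nonparametric regression at a point}

Let $\beta_j$ be the population least squares projection of $\beta$ onto the piecewise polynomials of level $j$, and let $\theta_j:=\beta_j(x_0)$.

\begin{lemma}\label{lem:np}
In the model of Section~\ref{sec:np} there are constants $L$ and $v$, depending only on $(p,\kappa)$, such that $\beta\in\Sigma(s,M)$ implies $P\in\cP(s,2LM)$.
\end{lemma}

\noindent\textsc{Proof.} Consider a cell $I$. Its length $h$ lies in $[e^{-j}/2,e^{-j}]$; let $m:=nh$. Let $\phi(x)$ be the vector of monomials of degree at most $p$ in the coordinate that maps $I$ onto $[0,1]$, with $\phi=0$ outside $I$. The smallest eigenvalue of $h^{-1}E\phi(x_i)\phi(x_i)'$ is bounded below by a positive constant. Hence the projection satisfies $\sup_I|\beta_j|\leq L\sup_I|\beta|$ for some $L=L(p,\kappa)$, and in particular $|\beta_j|\leq L$. Applying the same bound to $\beta-\pi$ gives $|\theta_j-\theta|\leq LMe^{-sj}$, and so $|d_j|\leq2LMe^{-sj}$.

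By Bernstein's inequality, the smallest eigenvalue of $m^{-1}\sum_i\phi(x_i)\phi(x_i)'$ is at least half of its population value, except with probability $Ce^{-c_0m}$. The coordinates of $\phi(x_i)\{y_i-\beta_j(x_i)\}$ are centered, with $k$th absolute moments at most $hC^kk!$. Another application of Bernstein's inequality gives
\[
P\Big(\sup_I|\hat\beta_{n,j}-\beta_j|>zm^{-1/2}\Big)\leq Ce^{-c_0\min\{z^2,\,zm^{1/2}\}}+Ce^{-c_0m}.
\]
Truncation at $\pm L$ does not increase the error, and it makes this event empty unless $z\leq2Lm^{1/2}$. Therefore
\begin{equation}
P\Big(\sup_I|\hat\beta_{n,j}-\beta_j|>z\sigma_j\Big)\leq Ce^{-c_0z^2}\quad\text{for all }z>0.\label{eq:cell}
\end{equation}
This implies Assumption~\ref{as:1} for $v$ large enough.\hfill$\square$

\medskip Take $A:=\max\{2LM,2ev\}$. The interval of Theorem~\ref{thm:main} then has expected length $O(n^{-a(s)})$ uniformly over $\Sigma(s,M)$, for every $s\leq\bar s$. By (\ref{eq:incl}), it is valid at almost all sample sizes for every $\beta$ that belongs to some $\Sigma(r,K)$ with $r,K>0$. Corollary~\ref{cor:exact} applies to the same functions.

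\medskip\noindent\textsc{Optimality}. Let the design now be uniform and the errors standard normal and independent of the design. Call a sequence of intervals $CI_n$ \emph{adaptive at radius $M$} if
\[
\diam CI_n=O_p(n^{-b})\quad\text{for every }s\in(0,\bar s],\ \beta\in\Sigma(s,M)\text{ and }b<a(s).
\]
This requirement is pointwise in $\beta$ and allows logarithmic losses. Write $\gamma_n(\beta):=P_\beta(\beta(x_0)\in CI_n)$ for the coverage probability, and define the total shortfall
\[
\mathcal L_r(CI):=\lim_{N\to\infty}\ \sup_{\beta\in\Sigma(r,M)}\ \sum_{n\geq N}\frac{(1-\alpha-\gamma_n(\beta))_+}{n\log n}.
\]

\begin{theorem}\label{thm:lower}
In this Gaussian model, let $0<r<\bar s$ and $M>0$.

\noindent(i) The infimum of $\mathcal L_r(CI)$ over all sequences that are adaptive at radius $M$ equals
\[
(1-\alpha)\log\{\bar a/a(r)\}.
\]

\noindent(ii) If $CI_n$ is adaptive at radius $M$ and $0<\ell_n\to\infty$, there is a single $\beta\in\Sigma(r,M)$ with
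\[
\sum_{n\geq3}\frac{\ell_n(1-\alpha-\gamma_n(\beta))_+}{n\log n}=\infty\qquad\text{and}\qquad\liminf_{N\to\infty}\frac1N\sum_{n\leq N}\gamma_n(\beta)=0.
\]

\noindent(iii) If $CI_n$ is adaptive at every radius, there is a single $\beta\in\Sigma(r,M)$ with
\[
\liminf_{N\to\infty}\frac1{\log N}\sum_{n\leq N}\frac{\gamma_n(\beta)}n\leq\frac{a(r)}{\bar a}\qquad\text{and}\qquad\sum_{n\geq3}\frac{(1-\alpha-\gamma_n(\beta))_+}{n\log n}=\infty.
\]
\end{theorem}

By (ii), the weights in Theorem~\ref{thm:main} cannot be enlarged by any diverging factor. Nor can the exceptional set be made finite, or of ordinary density zero. By (iii), the $O(\ell_N)$ in Corollary~\ref{cor:radius} cannot be replaced by $O(1)$.

\medskip\noindent\textsc{Proof.} \emph{One bump.} Suppose that $\diam CI_n=O_p(n^{-b})$ under some $\beta_0$. Take $\eta>0$, an order $s$ with $a(s)<b$, and $\lambda\in(a(s)/b,1)$. We can then choose $\rho$ with $1/(2s+1)<\rho<\lambda b/s$. Let $\chi$ be a smooth function with values in $[0,1]$, equal to one on $[-1,1]$ and to zero outside $[-2,2]$. Put
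\[
h:=N^{-\rho},\qquad g_N(x):=\eta h^s\chi((x-x_0)/h).
\]
The function $g_N$ is constant near $x_0$, tends to zero uniformly, and satisfies $|g_N(x)-g_N(x_0)|\leq\eta|x-x_0|^s$. Let $CI_n^+$ be the closed $n^{-b}$-neighborhood of $CI_n$, with coverage probability $\gamma_n^+$. We claim that
\begin{equation}
\max_{N^\lambda\leq n\leq N}\int_0^1\gamma_n^+(\beta_0+\omega g_N)\,d\omega\to0\quad\text{as }N\to\infty.\label{eq:bump}
\end{equation}
For $n\leq N$, the Kullback--Leibler divergence between the laws of the sample under $\beta_0+\omega g_N$ and under $\beta_0$ is at most $2\eta^2Nh^{2s+1}\to0$. By Pinsker's inequality and Fubini's theorem, the integral in (\ref{eq:bump}) is thus at most
\[
E_{\beta_0}\min\Big\{1,\frac{\diam CI_n+2n^{-b}}{\eta h^s}\Big\}+o(1).
\]
This tends to zero uniformly over the window, because $n^{-b}h^{-s}\leq N^{\rho s-\lambda b}\to0$. Note also that $\sum_{N^\lambda\leq n\leq N}1/(n\log n)\to\log(1/\lambda)$.

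\smallskip\emph{Part (i).} The upper bound follows from Theorem~\ref{thm:main} and Lemma~\ref{lem:np} on letting $\epsilon\to0$, since the shortfall never exceeds $1-\alpha$. For the lower bound, apply (\ref{eq:bump}) with $\beta_0=0$, $s=r$ and $\eta=M$. Any $\lambda\in(a(r)/\bar a,1)$ is permitted, by taking $b$ close to $\bar a$. For large $N$ all the functions $\omega g_N$ belong to $\Sigma(r,M)$. The supremum over $\beta$ is at least the average over $\omega$, so $\mathcal L_r(CI)\geq(1-\alpha)\log(1/\lambda)$. Now let $\lambda\downarrow a(r)/\bar a$.

\smallskip\emph{Part (ii).} Choose $\bar s=s_0>s_1>s_2>\dots>r$, and start with $\beta_0=0$ and $N_0=1$. At step $i$, apply (\ref{eq:bump}) at $\beta_{i-1}$ with $s=s_i$, $\eta=2^{-i}M$, some $b_i\in(a(s_i),a(s_{i-1}))$ and some $\lambda_i\in(a(s_i)/b_i,1)$. By Markov's inequality, for $N_i$ large there is an $\omega_i\in[0,1]$ such that
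\[
\beta_i:=\beta_{i-1}+\omega_ig_{N_i}
\]
has the following property. The averages of $\gamma_n^+(\beta_i)$ over $[N_i^{\lambda_i},N_i]$ are at most $1/i$ under each of the three weightings $1$, $1/n$ and $1/(n\log n)$.

Take $N_i$ so large that, in addition, $\sup|g_{N_i}|\leq2^{-i}/N_{i-1}$ and $N_{i-1}<N_i^{\lambda_i}\leq N_i/i$. Require also that the minimum of $\ell_n$ on the window, multiplied by the sum of $1/(n\log n)$ over the window, is at least one. We have $|\beta_i|\leq1$ and $|\beta_i(x)-\beta_i(x_0)|\leq M|x-x_0|^{s_i}$. Hence $\beta_i\in\Sigma(s_i,M)$, and the induction can continue.

The uniform limit $\beta$ belongs to $\Sigma(r,M)$, and $\sup|\beta-\beta_i|\leq1/N_i$. For $n\leq N_i$ the two targets therefore differ by at most $n^{-b_i}$, and the two laws differ by at most $N_i^{-1/2}$ in total variation. Thus
\[
\gamma_n(\beta)\leq\gamma_n^+(\beta_i)+N_i^{-1/2},
\]
and all three window averages of $\gamma_n(\beta)$ tend to zero. Each of the disjoint windows contributes at least $1-\alpha-o(1)$ to the series in (ii), and $N_i^{-1}\sum_{n\leq N_i}\gamma_n(\beta)\to0$.

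\smallskip\emph{Part (iii).} Repeat the construction with $s_i=r$ for all $i\geq1$, omitting the condition on $\ell_n$. Each $\beta_{i-1}$ is bounded and constant near $x_0$, so it belongs to $\Sigma(\bar s,K)$ for some $K$. We may therefore take $b_i\uparrow\bar a$ and $\lambda_i\downarrow a(r)/\bar a$. The logarithmic average of $\gamma_n(\beta)$ up to $N_i$ is at most $\lambda_i+o(1)$. Each window contributes at least $(1-\alpha)\log\{\bar a/a(r)\}-o(1)$ to the series.\hfill$\square$

\subsection{Uniform confidence bands}

Let $n':=\lfloor n/\log n\rfloor$. A union bound of (\ref{eq:cell}) over at most $n$ cells shows that Assumption~\ref{as:1} holds in the supremum norm, with $n'$ in place of $n$ and a larger $v=v(p,\kappa)$. The bound $|d_j|\leq2LMe^{-sj}$ also holds in that norm.

The proof of Theorem~\ref{thm:main} uses the moment bound at one sample size at a time. It therefore applies to the procedure run with $t=\log n'$. The resulting band has expected width $O((\log n/n)^{a(s)})$, uniformly over the class of Section~\ref{sec:band}, for each $s\leq\bar s$. It covers all of $\beta$ with probability at least $1-\alpha$ whenever $n$ is large and $n'\notin\cE$. Since
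\[
\sum_{n:\,n'=m}\frac1{n\log n}\leq\frac C{m\log m},
\]
the exceptional sample sizes again have finite weight, and so logarithmic density zero.

\subsection{Ridge regression}

The estimator of Section~\ref{sec:ridge} is Gaussian with standard deviation at most $\sigma_j/2$. Its mean satisfies $|\theta_j|\leq1$ and
\[
\theta_j-\theta=-e^{-j}\langle g,(X'X+e^{-j}I)^{-1}\delta\rangle.
\]
Suppose that $\delta=(X'X)^sb$ with $\|b\|\leq M$, for an unknown $s\in(0,1]$. The inequality $\lambda x^s/(x+\lambda)\leq\lambda^s$ gives $|\theta_j-\theta|\leq Me^{-sj}$. Hence $P\in\cP(s,2M)$ with $v=1$. Theorem~\ref{thm:main} yields intervals of expected length $O(n^{-a(s)})$ that are valid at almost all sample sizes. We do not claim that this rate is optimal for a particular $X$ and $g$.

\section{Concluding remarks}\label{sec:conc}

A bias of unknown order can defeat an adaptive confidence set only while it is hidden in the noise. Any fixed part of it eventually becomes visible, and a procedure that remembers what it has seen can then be misled only by a rougher feature. This limits the total failure to a finite amount, and Theorem~\ref{thm:lower} gives its exact value in Gaussian regression. Prepivoting across sample sizes then restores uniformity of the p-value on average.

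The guarantees have limits. They do not tell the user whether the sample size at hand is exceptional, and Low's bound rules out a reliable check. The constant $c$ in Theorem~\ref{thm:main} is large and the logarithmic averages converge slowly, so the results establish what is attainable and do not yet give a tuned procedure. They also concern a fixed data generating process, and do not cover the local-to-zero sequences treated by Cavaliere et al.\ (2024). Two questions remain open: the best trade-off between $c$ and $\epsilon$, and the exact total shortfall for $L^2$ confidence balls, where roughness can be detected earlier than it can be estimated.

\section*{References}

\begin{description}
\item \textsc{Angelopoulos, A.N., R.F. Barber, and S. Bates} (2024). Online conformal prediction with decaying step sizes. \emph{Proceedings of the 41st International Conference on Machine Learning}.
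\item \textsc{Armstrong, T.B., and M. Koles\'ar} (2018). Optimal inference in a class of regression models. \emph{Econometrica} 86, 655--683.
\item \textsc{Beran, R.} (1987). Prepivoting to reduce level error of confidence sets. \emph{Biometrika} 74, 457--468.
\item \textsc{Bull, A.D.} (2012). Honest adaptive confidence bands and self-similar functions. \emph{Electronic Journal of Statistics} 6, 1490--1516.
\item \textsc{Cai, T.T., and M.G. Low} (2004). An adaptation theory for nonparametric confidence intervals. \emph{Annals of Statistics} 32, 1805--1840.
\item \textsc{Cai, T.T., M. Low, and Z. Ma} (2014). Adaptive confidence bands for nonparametric regression functions. \emph{Journal of the American Statistical Association} 109, 1054--1070.
\item \textsc{Calonico, S., M.D. Cattaneo, and R. Titiunik} (2014). Robust nonparametric confidence intervals for regression-discontinuity designs. \emph{Econometrica} 82, 2295--2326.
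\item \textsc{Cavaliere, G., S. Gon\c{c}alves, M.\O. Nielsen, and E. Zanelli} (2024). Bootstrap inference in the presence of bias. \emph{Journal of the American Statistical Association} 119, 2908--2918.
\item \textsc{Cavaliere, G., S. Gon\c{c}alves, M.\O. Nielsen, and E. Zanelli} (2025). Improved inference for nonparametric regression and regression-discontinuity designs. arXiv:2512.00566.
\item \textsc{Genovese, C., and L. Wasserman} (2008). Adaptive confidence bands. \emph{Annals of Statistics} 36, 875--905.
\item \textsc{Gibbs, I., and E. Cand\`es} (2021). Adaptive conformal inference under distribution shift. \emph{Advances in Neural Information Processing Systems} 34.
\item \textsc{Gin\'e, E., and R. Nickl} (2010). Confidence bands in density estimation. \emph{Annals of Statistics} 38, 1122--1170.
\item \textsc{Goldenshluger, A., and O. Lepski} (2011). Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. \emph{Annals of Statistics} 39, 1608--1632.
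\item \textsc{Hall, P., and J. Horowitz} (2013). A simple bootstrap method for constructing nonparametric confidence bands for functions. \emph{Annals of Statistics} 41, 1892--1921.
\item \textsc{Hoffmann, M., and R. Nickl} (2011). On adaptive inference and confidence bands. \emph{Annals of Statistics} 39, 2383--2409.
\item \textsc{Lacey, M.T., and W. Philipp} (1990). A note on the almost sure central limit theorem. \emph{Statistics \& Probability Letters} 9, 201--205.
\item \textsc{Lepski, O.V.} (1991). On a problem of adaptive estimation in Gaussian white noise. \emph{Theory of Probability and Its Applications} 35, 454--466.
\item \textsc{Low, M.G.} (1997). On nonparametric confidence intervals. \emph{Annals of Statistics} 25, 2547--2554.
\item \textsc{Picard, D., and K. Tribouley} (2000). Adaptive confidence interval for pointwise curve estimation. \emph{Annals of Statistics} 28, 298--335.
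\item \textsc{Politis, D.N., and J.P. Romano} (1994). Large sample confidence regions based on subsamples under minimal assumptions. \emph{Annals of Statistics} 22, 2031--2050.
\item \textsc{Riesz, F.} (1932). Sur un th\'eor\`eme de maximum de MM.\ Hardy et Littlewood. \emph{Journal of the London Mathematical Society} 7, 10--13.
\end{description}

\end{document}
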